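# Exact Second Order Cone Feasibility Is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$: A Newton Method for Monotone Complementarity over Many Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yang, Shen and Li solve the linear complementarity problem over one second order cone by locating a zero of a scalar function, and leave open the case of a product of $m$ cones. We treat that case in exact arithmetic for positive definite, not necessarily symmetric, matrices. Neither strict complementarity nor nondegeneracy is assumed. Let $\epsilon$ be the required complementarity gap, let $\kappa$ bound the data and the reciprocal of the modulus of monotonicity, and let $\ell$ be of order $\log\log(m\kappa/\epsilon)$.

We reduce the problem to finding the zero of a monotone function of $2m$ variables. Given $O(\log m)$ significant bits of each coordinate of this zero, $O(m\ell)$ Newton steps solve the problem. With no such information, $O(m^3\ell(\ell+\log m))$ Newton steps suffice, whatever the sizes of the cones. The latter bound counts only the work with the matrix, and our choice of starting points is not polynomial time.

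Because the first bound is polynomial in both $m$ and $\ell$, it settles two questions on exact computation. Feasibility of an arbitrary second order cone system with integer data has binary certificates of polynomial length, for both answers, that can be checked with polynomially many rational operations. Moreover, every strictly feasible system has a solution given by an arithmetic circuit of polynomial size.

**Key words.** Second-order cone, linear complementarity problem, SOCLCP, Newton's method, exact feasibility, PosSLP

**AMS subject classifications.** 90C33, 90C60, 65K05, 68Q15

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. We study the *second-order cone linear complementarity problem* (SOCLCP)

$$x\in\mathbb K,\qquad y=Mx+q\in\mathbb K,\qquad x^\top y=0, \tag{1.1}$$

where $\mathbb K=\mathbb K^{n_1}\times\cdots\times\mathbb K^{n_m}$ and $\mathbb K^k=\{(t,z)\in\mathbb R\times\mathbb R^{k-1}:\|z\|\le t\}$. We assume that a number $\kappa\ge2$ is known such that

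$$x^\top Mx\ge\|x\|^2/\kappa\ \text{ for all }x,\qquad \|M\|\le\kappa,\qquad\|q\|\le\kappa. \tag{1.2}$$

Then (1.1) has a unique solution $x_*$. For $0<\epsilon\le1/2$, we call $x$ an *$\epsilon$-solution* if $x\in\mathbb K$, $y\in\mathbb K$ and $x^\top y\le\epsilon$. Such a point satisfies $\|x-x_*\|^2\le\kappa\epsilon$. If $M$ is only positive semidefinite, our results apply to the perturbed matrix $M+\epsilon I$. We put

$$p=2m,\qquad\mu=\frac{\epsilon}{4m},\qquad\beta=\frac{3\kappa^3}{\mu},\qquad\ell=\log_2\log_2\beta. \tag{1.3}$$

For $m=1$, the nontrivial case of (1.1) amounts to finding one multiplier $s>0$ with $y=sJ_nx$, where $J_n=\operatorname{diag}(1,-1,\dots,-1)$. Zhang and Yang [21] compute $s$ by bisection and Newton's method. Zhang, Yang, Shen and Li [22] obtain it as a zero of a rational function $h(s)$, which they approximate by a Krylov process in order to save factorizations. They point out that much of their theory fails for $m>1$, and they name that case as a goal.

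For general $m$, interior point methods take $O(\sqrt m\log\beta)$ Newton steps [5, 9]. Those that follow the central path of a self-concordant barrier can need exponentially many steps on linear programs with very large coefficients [1]. A dependence on $\log\log(1/\epsilon)$ is known for the trust-region subproblem [20]. It is also known for general algebraic problems, at a cost exponential in the number of variables [13]. Stabilized Newton methods converge quadratically at degenerate solutions [18, 19], but only in a neighborhood that depends on an error bound constant.

The distinction between $\log$ and $\log\log$ matters for *second order cone feasibility*:

$$\text{(SOCF)}\qquad\text{given an integer matrix }A\text{ and an integer vector }b,\text{ is there }x\in\mathbb K\text{ with }Ax=b\,?$$

Separating the two answers can require doubly exponential accuracy, and every feasible point may have exponentially many digits. SOCF is not known to be in NP. Exact duality [12, 8] gives certificates for both answers, but these certificates are real vectors. Algebraic methods take time exponential in the number of quadratic constraints [6]. Pataki and Touzov [10] ask, for semidefinite programs in general, how the large solutions can be represented in polynomial space.

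We prove the following results.

1. Under (1.2), let $w_c\in\mathbb R^{2m}$ collect the first entries of the blocks of $x$ and $y$ at the central path point with parameter $\mu$. From any $w^0\in[1/\beta,\beta]^p$, our method takes $O(m\ell)$ Newton steps. It returns either an $\epsilon$-solution or a hyperplane that separates $w^0$ from $w_c$ with a fixed relative margin. In particular, it returns an $\epsilon$-solution when $w^0$ agrees with $w_c$ to $O(\log m)$ significant bits (Theorem 5.1).

2. Under (1.2) and with no initial information, $O(m^3\ell(\ell+\log m))$ Newton steps give an $\epsilon$-solution (Theorem 5.2). Each step uses $O(m)$ linear systems with a common matrix and $O(m)$ products with $M$. These counts do not depend on $n$. The starting points are chosen by a finite computation that does not access $M$ but is not polynomial time.

3. SOCF belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, with no assumption on the instance (Theorem 6.1). Here PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive [2]. Every strictly feasible instance has an interior solution given by a circuit of polynomial size (Theorem 6.2).

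The guess in item 1 says nothing about the directions of the blocks of the solution. The method recovers these by following a curve of regularized zeros. We show that the curve bends only near the $2m$ singular values of one Jacobian, and that between them the step length can be doubled repeatedly on a logarithmic scale. This is akin to the long steps of Vavasis and Ye [17] for linear programming. Cutting at centerpoints is classical; see [3]. Combining Newton's method with a separation bound to obtain an exact decision goes back at least to Tiwari [16].

Section 2 collects the known facts that we use. Section 3 turns (1.1) into a zero-finding problem, and section 4 analyzes the regularized curve. The algorithms are in section 5, and their consequences for SOCF are in section 6. Section 7 closes with some remarks.

**Notation.** All norms are Euclidean or spectral, and $\mathbf 1$ is the vector of ones. Inequalities, absolute values and reciprocals of vectors are entrywise. The $i$th blocks of $x$ and $y$ are $x_i=(t_i,z_i)$ and $y_i=(y_{i1},y_{i2})$, with $t_i,y_{i1}\in\mathbb R$. The principal submatrix of $M$ that corresponds to $z=(z_1,\dots,z_m)$ is $M_{22}$. Blocks with $n_i=1$ are allowed. All constants in $O(\cdot)$ are absolute.

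## 2 Basic properties and tools

We begin with the point of the central path that serves as our target.

**Lemma 2.1.** *Suppose (1.2) holds. There is a unique $x\in\operatorname{int}\mathbb K$ such that $y=Mx+q$ satisfies*

$$y_i=s_iJ_{n_i}x_i\ \text{ with }s_i>0,\qquad x_i^\top y_i=2\mu\qquad(1\le i\le m).$$

*The vector $w_c=(t_1,\dots,t_m,y_{11},\dots,y_{m1})$ lies in $[2/\beta,\beta]^p$.*

*Proof.* The conditions say that $Mx+q+\nabla\phi(x)=0$, where $\phi(x)=-\mu\sum_i\ln(x_i^\top J_{n_i}x_i)$ is the usual convex barrier of $\mathbb K$. This operator is maximal monotone and strongly monotone, so it has exactly one zero [14, Chapter 12].

From $\|x\|^2/\kappa\le2m\mu-q^\top x\le1+\kappa\|x\|$ we get $\|x\|\le\kappa^2+1$. Hence $\|x\|$ and $\|y\|$ are at most $3\kappa^3\le\beta$. Finally, $t_iy_{i1}=s_it_i^2\ge2\mu$, so both factors are at least $2\mu/(3\kappa^3)=2/\beta$. □

The next two lemmas are quoted from the literature.

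**Lemma 2.2** (centerpoint theorem [11]). *For every nonempty finite set $\mathcal C\subset\mathbb R^p$ there is a point $w^0$ in its convex hull such that each closed halfspace containing $w^0$ contains at least $|\mathcal C|/(p+1)$ points of $\mathcal C$.*

**Lemma 2.3** ([4]). *There is an absolute constant $c_1$ with the following property. Let $\mathcal S$ be the real solution set of a system of polynomial equations and weak inequalities of degree at most $4$ with integer coefficients. Let $L\ge2$ bound the number of variables, the number of polynomials and the bit size of the coefficients. If $\mathcal S$ is nonempty, it contains a point of norm at most $2^{2^{c_1L}}$. If $\mathcal S$ is bounded, all of its points obey this bound.*

## 3 Transform SOCLCP into a zero-finding problem

We assume (1.2) in sections 3–5. We use two positive parameters for each cone: the first entry $t_i$ of $x_i$, and a number $\lambda_i$ that stands for the first entry of $y_i$. Let $w=(t,\lambda)\in\mathbb R^p$, $s_i=\lambda_i/t_i$ and $u_i=z_i/t_i$. With $y=Mx+q$, define $\Phi(w,z)=(\Phi^t,\Phi^\lambda,\Phi^z)$ by

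$$\Phi^t_i=y_{i1}-\frac{\lambda_i}2\big(1+\|u_i\|^2\big),\qquad\Phi^\lambda_i=\frac{t_i}2\big(1-\|u_i\|^2\big),\qquad\Phi^z_i=y_{i2}+\lambda_iu_i. \tag{3.1}$$

For fixed $w>0$, the equation $\Phi^z=0$ is a linear system in $z$. Its coefficient matrix

$$M_{22}+\operatorname{diag}(s_1I_{n_1-1},\dots,s_mI_{n_m-1}) \tag{3.2}$$

has an inverse of norm at most $\kappa$. Let $z(w)$ be the solution and $x(w)$ the corresponding point. Put

$$F(w)=(\Phi^t,\Phi^\lambda)(w,z(w)),\qquad G(w)=F(w)-\mu/w.$$

Note that $2t_i\Phi^\lambda_i=x_i^\top J_{n_i}x_i$, which is the expression that defines $h(s)$ in [22]. Unlike $h$, the function $F$ has no pole at positive arguments. Evaluating $F(w)$ and $F'(w)$ takes $2m+1$ linear systems with the matrix (3.2) and $O(m)$ products with $M$.

**Theorem 3.1.** *The following statements hold.*

(a) *For any $v=(w,z)$ and $v'=(w',z')$ with $w,w'>0$,*

$$(v-v')^\top\big(\Phi(v)-\Phi(v')\big)=(x-x')^\top M(x-x')+\sum_ia_i\|u_i-u_i'\|^2, \tag{3.3}$$

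*where $a_i=\frac12(t_i\lambda_i'+t_i'\lambda_i)$. In particular, $F$ and $G$ are monotone on $\{w>0\}$.*

(b) *If $w>0$ and $F(w)\ge0$, then $x=x(w)$ and $y=Mx+q$ lie in $\mathbb K$, and $x^\top y=w^\top F(w)$.*

(c) *$G(w_c)=0$.*

*Proof.* (a) The terms of (3.1) that contain $y$ contribute $(x-x')^\top M(x-x')$. Dropping the index $i$, the remaining terms of one block contribute

$$\begin{aligned}&(tu-t'u')^\top(\lambda u-\lambda'u')-\tfrac12(t-t')\big[\lambda(1+\|u\|^2)-\lambda'(1+\|u'\|^2)\big]\\&\qquad+\tfrac12(\lambda-\lambda')\big[t(1-\|u\|^2)-t'(1-\|u'\|^2)\big].\end{aligned}$$

The terms free of $u$ and $u'$ cancel. Both $\|u\|^2$ and $\|u'\|^2$ have the coefficient $a_i$, and $u^\top u'$ has the coefficient $-2a_i$. This proves (3.3). Taking $z=z(w)$ and $z'=z(w')$ shows that $F$ is monotone, and $-\mu/w$ is monotone as well.

(b) The inequality $\Phi^\lambda_i\ge0$ gives $\|u_i\|\le1$. The relations $\Phi^t_i\ge0$ and $\Phi^z_i=0$ give $y_{i1}\ge\lambda_i\|u_i\|=\|y_{i2}\|$. Moreover, $x_i^\top y_i=t_iy_{i1}-t_i\lambda_i\|u_i\|^2=t_i\Phi^t_i+\lambda_i\Phi^\lambda_i$.

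(c) At the point of Lemma 2.1 we have $y_i=\lambda_i(1,-u_i)$. Hence $\Phi^z=0$ and $t_i\Phi^t_i=\lambda_i\Phi^\lambda_i=\frac12x_i^\top y_i=\mu$. □

## 4 Analyze the curve of regularized zeros

Fix $w^0\in[1/\beta,\beta]^p$ and let $W=\operatorname{diag}(w^0)$. We work with the relative displacement $\omega$ from $w^0$, and define

$$w=W(\mathbf 1+\omega),\qquad f(\omega)=WG(w),\qquad\Omega=\{\omega:\|\omega\|\le1/10\}.$$

On $\Omega$, both $f$ and $f'$ are built by a bounded number of sums and products from $M$, $q$, $w^0$, $w$, $1/w$ and the inverse of (3.2). Hence

$$\|f(\omega)\|,\ \|f'(\omega)\|\le B:=\beta^{c_0}\qquad(\omega\in\Omega)$$

for an absolute integer constant $c_0$. Only $\log\log B$ will enter our bounds.

### 4.1 A second order estimate

For $\omega,\omega'\in\Omega$ and $c\in\mathbb R^p$, let

$$\begin{aligned}E(\omega,\omega')&=(\omega'-\omega)^\top\big(f(\omega')-f(\omega)\big),\\ r(\omega,\omega')&=f(\omega')-f(\omega)-f'(\omega)(\omega'-\omega),\\ |c|_\omega^2&=c^\top f'(\omega)c.\end{aligned}$$

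Since $f$ is monotone, $|\cdot|_\omega$ is a seminorm. By (3.3),

$$E(\omega,\omega')=(x-x')^\top M(x-x')+\sum_ia_i\|u_i-u_i'\|^2+\mu\sum_j\frac{(w_j-w_j')^2}{w_jw_j'}. \tag{4.1}$$

The next lemma bounds the nonlinearity of $f$ by its own monotonicity, in the spirit of self-concordance [9]. Its constants do not depend on the data.

**Lemma 4.1.** *Let $\omega,\omega'\in\Omega$, $\Delta=\omega'-\omega$ and $E=E(\omega,\omega')$. For every $c\in\mathbb R^p$,*

$$|c^\top r(\omega,\omega')|\le2\|\Delta\|\sqrt E\,|c|_\omega+2E\|c\|. \tag{4.2}$$

*Moreover,*

$$(1-2\|\Delta\|)\sqrt E\le|\Delta|_\omega\le(1+2\|\Delta\|)\sqrt E. \tag{4.3}$$

*Proof.* Let $v=(w,z(w))$ and $v'=(w',z(w'))$, and write $Wc=(c^t,c^\lambda)$. Since (3.2) is nonsingular, there is a vector $\zeta$ such that $\hat c=(c^t,c^\lambda,\zeta)$ satisfies $\hat c^\top\,\partial\Phi/\partial z=0$ at $v$. Then $\hat c^\top\Phi'(v)(\dot w,\dot z)$ does not depend on $\dot z$. Choosing $\dot z$ to be the derivative of $z(w)$ in the direction $\dot w$, we find

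$$\hat c^\top\Phi'(v)(\dot w,\dot z)=(Wc)^\top F'(w)\dot w\qquad\text{for all }\dot w,\dot z. \tag{4.4}$$

Take $(\dot w,\dot z)=\hat c$ in (4.4) and use the differential form of (3.3). This gives

$$|c|_\omega^2\ge\hat c^\top\Phi'(v)\hat c\ge\sum_is_i\|\zeta_i-c^t_iu_i\|^2. \tag{4.5}$$

Next, take $(\dot w,\dot z)=v'-v$ in (4.4). Since $\Phi^z$ vanishes at $v$ and $v'$, the contribution of $F$ to $c^\top r$ is

$$\hat c^\top\big[\Phi(v')-\Phi(v)-\Phi'(v)(v'-v)\big].$$

The linear terms of $\Phi$ drop out of the bracket. Let $d_i=u_i'-u_i$ and $\gamma_i=\lambda_i'/\lambda_i-t_i'/t_i$. The derivative of $u_i$ in the direction $v'-v$ is $(t_i'/t_i)d_i$. Therefore the $t_i$-, $\lambda_i$- and $z_i$-components of the bracket are, respectively,

$$-\lambda_i\gamma_i\,u_i^\top d_i-\frac{\lambda_i'}2\|d_i\|^2,\qquad-\frac{t_i'}2\|d_i\|^2,\qquad\lambda_i\gamma_id_i.$$

Adding the remainder of $-\mu/w$, we obtain

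$$c^\top r=\sum_i\lambda_i\gamma_i\,d_i^\top(\zeta_i-c^t_iu_i)-\sum_i\frac{\lambda_i'c^t_i+t_i'c^\lambda_i}2\|d_i\|^2-\mu\sum_j\frac{w^0_jc_j}{w_j}\cdot\frac{(w_j-w_j')^2}{w_jw_j'}.$$

All the ratios $w_j/w_j^0$ and $w_j'/w_j^0$ lie in $[0.9,1.1]$. Hence $|\gamma_i|\le\sqrt2\|\Delta\|/0.9$ and $t_i\lambda_i\le\frac{11}9a_i$.

Write $\lambda_i=\sqrt{t_i\lambda_i}\sqrt{s_i}$. By the Cauchy–Schwarz inequality, (4.1) and (4.5), the first sum is at most $2\|\Delta\|\sqrt E\,|c|_\omega$ in absolute value. By (4.1), the other two sums together are at most $E\|c\|/0.9$ in absolute value. This proves (4.2).

Finally, (4.2) with $c=\Delta$ reads $\big|E-|\Delta|_\omega^2\big|\le2\|\Delta\|\sqrt E\,(\sqrt E+|\Delta|_\omega)$, which gives (4.3). □

For $\theta>0$, put

$$f_\theta(\omega)=f(\omega)+\theta\omega,\qquad e_\theta(\omega,\omega')=\sqrt{E(\omega,\omega')/\theta},\qquad N_\theta(\omega,\omega')=\sqrt{\|\omega-\omega'\|^2+e_\theta(\omega,\omega')^2}.$$

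Thus $\theta N_\theta(\omega,\omega')^2=(\omega'-\omega)^\top(f_\theta(\omega')-f_\theta(\omega))$.

In (4.1), replace $a_i$ by $t_i^0\lambda_i^0$ and $w_jw_j'$ by $(w_j^0)^2$. The result is the square of a pseudometric, and it differs from $E$ by a factor of at most $1/0.81$ in either direction. Consequently, for any points $\omega^0,\dots,\omega^k\in\Omega$,

$$e_\theta(\omega^0,\omega^k)\le\frac54\sum_{i=1}^ke_\theta(\omega^{i-1},\omega^i),\qquad N_\theta(\omega^0,\omega^k)\le\frac54\sum_{i=1}^kN_\theta(\omega^{i-1},\omega^i). \tag{4.6}$$

### 4.2 Where the curve can bend

The function $f_\theta$ is strongly monotone, so it has at most one zero in $\Omega$. We denote this zero by $\omega_\theta$ when it exists.

By Brouwer's theorem, for each radius $0<\sigma\le1/10$ there is a point $\bar\omega$ such that

$$\|\bar\omega\|\le\sigma,\qquad(\omega-\bar\omega)^\top f_\theta(\bar\omega)\ge0\quad\text{whenever }\|\omega\|\le\sigma. \tag{4.7}$$

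This point is a zero of $f_{\theta'}$ for some $\theta'\ge\theta$, and $\theta'=\theta$ if $\|\bar\omega\|<\sigma$.

Set

$$\rho=1/400.$$

Apply (4.7) with $\sigma=\rho$ and $\theta=\mu$. We obtain a number $\theta_*\ge\mu$ and a zero $\omega_*$ of $f_{\theta_*}$ with $\|\omega_*\|\le\rho$, such that $\theta_*=\mu$ or $\|\omega_*\|=\rho$. We regard $\omega_*$ as the end of the curve $\theta\mapsto\omega_\theta$.

**Lemma 4.2.**

(a) *If $\theta_1\le\theta_2$ and both zeros exist, then*

$$\frac{\theta_1}{\theta_2}\|\omega_{\theta_1}\|\le\|\omega_{\theta_2}\|\le\|\omega_{\theta_1}\|.$$

(b) *For $\theta\ge\theta_*$, the zero $\omega_\theta$ exists, and*

$$\|\omega_\theta\|\le\rho,\qquad\|\omega_\theta-\omega_*\|\le\rho,\qquad E(\omega_\theta,\omega_*)\le\rho^2\theta.$$

*Proof.* Let $\theta_1<\theta_2$, $\Delta=\omega_{\theta_2}-\omega_{\theta_1}$ and $E=E(\omega_{\theta_1},\omega_{\theta_2})\ge0$. Then

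$$E=-\theta_2\|\Delta\|^2-(\theta_2-\theta_1)\,\omega_{\theta_1}^\top\Delta=-\theta_1\|\Delta\|^2-(\theta_2-\theta_1)\,\omega_{\theta_2}^\top\Delta.$$

The first expression gives $\|\Delta\|\le(1-\theta_1/\theta_2)\|\omega_{\theta_1}\|$ and $E\le\theta_2\|\omega_{\theta_1}\|^2$. The second gives $\omega_{\theta_2}^\top\Delta\le0$, and hence $\|\omega_{\theta_1}\|^2\ge\|\omega_{\theta_2}\|^2+\|\Delta\|^2$. This proves (a), and it proves the bounds in (b) once existence is known. It also shows that $\|\omega_{\theta_2}\|<\|\omega_{\theta_1}\|$ if $\omega_{\theta_1}\ne0$, because then $\Delta\ne0$.

For existence, apply (4.7) with $\sigma=\rho$. If $\theta'>\theta\ge\theta_*$, then $\|\omega_{\theta'}\|=\rho\ge\|\omega_*\|$, which contradicts what we have just shown. □

The bound $\rho^2\theta$ on $E$ allows $\theta$ to be reduced only by a constant factor at a time. The following theorem improves this bound at all but $p$ scales.

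**Theorem 4.1.** *Let $\theta\ge\theta_*$ and $\Gamma\ge1$. If $f'(\omega_*)$ has no singular value in the open interval $(\theta/\Gamma,\theta\Gamma)$, then*

$$E(\omega_\theta,\omega_*)\le\frac{10\rho^2\theta}{\sqrt\Gamma}.$$

*Proof.* Inequalities (4.2) and (4.3) are unaffected when $f$ is divided by $\theta$, so we may assume $\theta=1$. Write

$$T=f'(\omega_*),\qquad\Delta=\omega_\theta-\omega_*,\qquad k=f(\omega_\theta)-f(\omega_*)=\theta_*\omega_*-\omega_\theta,$$

and let $r=k-T\Delta$, $E=\Delta^\top k$ and $|\cdot|=|\cdot|_{\omega_*}$. By Lemmas 4.1 and 4.2,

$$\|\Delta\|\le\rho,\quad\|k\|\le2\rho,\quad E\le\rho^2,\quad|\Delta|\le(1+2\rho)\rho,\quad|c^\top r|\le2\rho^2|c|+2E\|c\|.$$

Split $\Delta=a+b$ orthogonally, where $b$ is the component along the right singular vectors of $T$ whose singular values are at least $\Gamma$. By hypothesis, $\|Ta\|\le\rho/\Gamma$. Hence $|a|^2=a^\top Ta\le\rho^2/\Gamma$.

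We first bound $b$. There is a vector $c$ with $T^\top c=b$ and $\|c\|\le\|b\|/\Gamma$. It satisfies $|c|^2=b^\top c\le\|b\|^2/\Gamma$. Therefore

$$\|b\|^2=c^\top T\Delta=c^\top k-c^\top r\le\Big(\frac{2\rho}\Gamma+\frac{2\rho^2}{\sqrt\Gamma}+\frac{2\rho^2}\Gamma\Big)\|b\|,$$

and so $\|b\|\le3\rho/\sqrt\Gamma$.

Now $E=b^\top k+a^\top T\Delta+a^\top r$, and the three terms are bounded by

$$\begin{aligned}b^\top k&\le6\rho^2/\sqrt\Gamma,\\ a^\top T\Delta&=a^\top(T+T^\top)\Delta-\Delta^\top Ta\le2|a||\Delta|+\rho^2/\Gamma\le(3+4\rho)\rho^2/\sqrt\Gamma,\\ a^\top r&\le2\rho^3/\sqrt\Gamma+2\rho E.\end{aligned}$$

Thus $(1-2\rho)E\le(9+6\rho)\rho^2/\sqrt\Gamma$, and the assertion follows. □

**Remark 4.1.** The theorem does not say that $\omega_\theta$ is close to $\omega_*$. The component $a$ may have norm of order $\rho$, which reflects degenerate multipliers. By (4.1), what becomes small is the weighted error in the directions $u_i$. We will see that Newton's method needs no more than this.

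## 5 Compute the zero

### 5.1 Newton's method

A *Newton step* for $f_\theta$ is $\omega^+=\omega-(f'(\omega)+\theta I)^{-1}f_\theta(\omega)$. It is defined on all of $\Omega$. Part (c) of the next lemma gives a computable test for its success.

**Lemma 5.1.** *Let $\omega\in\Omega$.*

(a) *Suppose that $\omega_\theta$ exists, $\|\omega_\theta\|\le1/20$ and $N:=N_\theta(\omega,\omega_\theta)\le1/20$. Then $\omega^+\in\Omega$, $N_\theta(\omega,\omega^+)\le2N$, and*

$$N_\theta(\omega^+,\omega_\theta)\le3\,e_\theta(\omega,\omega_\theta)\,N\le3N^2.$$

(b) *If $\omega^+\in\Omega$, then $\|f_\theta(\omega^+)\|\le2(\theta+B)N_\theta(\omega,\omega^+)^2$.*

(c) *If $\|\omega^+\|\le2\rho$ and $\nu:=N_\theta(\omega,\omega^+)\le\rho/100$, then $\omega_\theta$ exists and $N_\theta(\omega^+,\omega_\theta)\le\nu$.*

*Proof.* Let $\|c\|_*^2=\|c\|^2+|c|_\omega^2/\theta$. By (4.2) and the Cauchy–Schwarz inequality,

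$$|c^\top r(\omega,\omega')|\le2\theta\,e_\theta(\omega,\omega')N_\theta(\omega,\omega')\|c\|_*. \tag{5.1}$$

Also $f_\theta(\omega^+)=r(\omega,\omega^+)$ whenever $\omega^+\in\Omega$. Part (b) follows because $\theta\|c\|_*\le(\theta+B)\|c\|$.

(a) Write $e=e_\theta(\omega,\omega_\theta)$ and $c=\omega^+-\omega_\theta$. Then $(f'(\omega)+\theta I)c=r(\omega,\omega_\theta)$. Multiplying by $c^\top$ and using (5.1) gives $\|c\|_*\le2eN$. In particular, $\omega^+\in\Omega$.

Let $d=\omega^+-\omega=(\omega_\theta-\omega)+c$. By (4.3), we have $|d|_\omega/\sqrt\theta\le1.2e$ and $\|d\|_*\le1.2N\le0.06$. Using (4.3) again,

$$e_\theta(\omega,\omega^+)\le1.37e,\qquad N_\theta(\omega,\omega^+)\le1.37N.$$

Hence (5.1) gives

$$\theta N_\theta(\omega^+,\omega_\theta)^2=c^\top r(\omega,\omega^+)\le2\theta\,(1.37)^2eN\cdot2eN\le9\theta e^2N^2.$$

(c) Take $\bar\omega$ from (4.7) with $\sigma=3\rho$. Let $c=\omega^+-\bar\omega$ and $N^+=N_\theta(\omega^+,\bar\omega)$. By (4.7) and (5.1),

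$$\theta(N^+)^2\le c^\top f_\theta(\omega^+)\le2\theta\nu^2\|c\|_*.$$

Suppose that $N^+>\nu$. Then (4.3) and (4.6) give

$$\|c\|_*\le1.4\big(\nu+N_\theta(\omega,\bar\omega)\big)\le1.4\big(\nu+\tfrac54(\nu+N^+)\big)\le5N^+.$$

It follows that $N^+\le10\nu^2\le\nu$, a contradiction. So $N^+\le\nu$. Then $\|\bar\omega\|<3\rho$, and therefore $\bar\omega=\omega_\theta$. □

### 5.2 Solve or separate

Let $k_0$ be the least power of two such that $2^{k_0}\mu\ge200B/\rho$. Then $k_0=O(\log\beta)$. The algorithm below follows the curve at the values $\theta=2^k\mu$. It knows neither $\theta_*$ nor the singular values in Theorem 4.1.

---

**Algorithm 5.1** Solve or separate

**input:** $M$, $q$, $\kappa$, $\epsilon$ and $w^0\in[1/\beta,\beta]^p$.

1. Set $k=k_0$, $\omega=0$ and $j=1$.
2. While $k>0$ and $\|\omega\|<\rho/4$, perform the following *trial*.
   - Set $k'=\max\{k-j,0\}$ and $\theta'=2^{k'}\mu$.
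   - From $\omega^{(0)}=\omega$, take four Newton steps for $f_{\theta'}$, obtaining $\omega^{(1)},\dots,\omega^{(4)}$. Stop early if an iterate leaves $\Omega$.
   - The trial *succeeds* if all four steps are completed, $\|\omega^{(4)}\|\le2\rho$, and $N_{\theta'}(\omega^{(3)},\omega^{(4)})\le4^{-j}\rho/100$.
   - On success, replace $(k,\omega,j)$ by $(k',\omega^{(4)},2j)$. Otherwise replace $j$ by $j/2$.
3. With $\theta=2^k\mu$, apply Newton steps to $\omega$ until $\|f_\theta(\omega)\|\le\rho\mu/100$.
4. If $k=0$, return $x(W(\mathbf 1+\omega))$. Otherwise return $g=-f(\omega)$.

---

Let

$$\delta=\frac1{2500p},\qquad\mathcal B=\{w:\ w\le w_c\le(1+\delta)w\}.$$

By Lemma 2.1, $\mathcal B\subset[1/\beta,\beta]^p$.

**Theorem 5.1.** *Suppose (1.2) holds, and let $w^0\in[1/\beta,\beta]^p$. Algorithm 5.1 stops after $O(m\ell)$ Newton steps. It uses a number of rational operations and comparisons that is polynomial in $n$ and $\ell$. It returns either an $\epsilon$-solution or a vector $g\ne0$ such that*

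$$(g+\delta|g|)^\top W^{-1}(w-w^0)>0\qquad\text{for all }w\in\mathcal B. \tag{5.2}$$

*In particular, it returns an $\epsilon$-solution whenever $w^0\in\mathcal B$.*

*Proof.* *An invariant.* We claim that, before and after each trial, with $\theta=2^k\mu$,

$$\omega_\theta\text{ exists},\qquad\|\omega\|\le2\rho,\qquad N_\theta(\omega,\omega_\theta)\le2^{-j}\rho/100. \tag{5.3}$$

Initially, take $\bar\omega$ from (4.7) with $\sigma=\rho$. Then $\theta N_\theta(0,\bar\omega)^2\le-\bar\omega^\top f(0)\le B\,N_\theta(0,\bar\omega)$. So $N_\theta(0,\bar\omega)\le\rho/200$, and $\bar\omega=\omega_\theta$. A success preserves (5.3) by Lemma 5.1(c), and a failure only weakens it.

At the start of a trial we have $\theta\ge2\theta_*$. If $\theta_*=\mu$, this holds because $k\ge1$. Otherwise $\|\omega_*\|=\rho$ while $\|\omega_\theta\|\le\rho/2$, and Lemma 4.2(a) applies.

*When a trial succeeds.* Let $\Sigma$ consist of $\log_2(\theta_*/\mu)$ and of the numbers $\log_2(\sigma/\mu)$, where $\sigma$ runs through the positive singular values of $f'(\omega_*)$. Let $D(k)$ be the distance from $k$ to $\Sigma$. At the start of a trial, $D(k)\le k_0$. We show that

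$$\text{the trial succeeds if }j=1\text{ or }j\le D(k)/4. \tag{5.4}$$

In either case $\theta'\ge\theta_*$ and $\theta\le2^j\theta'$. Writing $D=D(k)$, we also have

$$D/2\ge2j-2,\qquad\max\{D-j,0\}/2\ge j-1.$$

Apply Theorem 4.1 at $\theta$ with $\Gamma=2^D$, and at $\theta'$ with $\Gamma=2^{\max\{D-j,0\}}$. Together with (5.3), this gives

$$E(\omega,\omega_\theta)\le10^{-4}\,2^{-j}\rho^2\theta',\qquad E(\omega_\theta,\omega_*)\le40\cdot2^{-j}\rho^2\theta',\qquad E(\omega_*,\omega_{\theta'})\le20\cdot2^{-j}\rho^2\theta'.$$

By (4.6), $e_{\theta'}(\omega,\omega_{\theta'})\le14\cdot2^{-j/2}\rho$. Since $\|\omega-\omega_{\theta'}\|\le5\rho/4$, it follows that $N_{\theta'}(\omega,\omega_{\theta'})\le10\rho<1/20$.

Put $N_i=N_{\theta'}(\omega^{(i)},\omega_{\theta'})$. Lemma 5.1(a) yields in turn

$$N_1\le2\cdot2^{-j/2}\rho,\qquad N_2\le2^{-j}\rho/30,\qquad N_3\le4^{-j}\rho^2/300.$$

It also gives $N_{\theta'}(\omega^{(3)},\omega^{(4)})\le2N_3$ and $\|\omega^{(4)}\|\le\rho+N_4\le2\rho$. This proves (5.4).

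*The number of trials.* By (5.4), $j$ is always a positive power of two or $1$. Hence there are no more failures than successes. Before the first failure, $j$ doubles in every trial, so there are $O(\log k_0)$ such trials.

From the first failure on, every trial has $j\ge D(k)/8$. Indeed, a failure implies $j>D(k)/4$, and then $j$ is halved. A success with $j\ge D(k)/8$ gives $D(k')\le D(k)+j\le9j$, and then $j$ is doubled.

Each of these later successes, except possibly the last, therefore lowers $k$ by at least $\max\{1,D(k)/8\}$. Fix a point of $\Sigma$ and an integer $i\ge0$. At most $16$ of these successes start at a $k$ that is nearest to this point and has $2^i\le D(k)<2^{i+1}$. At most $2$ start at such a $k$ with $D(k)<1$. Since $|\Sigma|\le p+1$, the total number of trials is $O(p\log k_0)=O(m\ell)$.

By (5.3) and Lemma 5.1(a,b), step 3 takes $O(\ell)$ further Newton steps, and it moves $\omega$ by at most $\rho/50$. The required powers of two are obtained by repeated squaring, and all tests can be made on squared quantities. So only rational operations and comparisons are needed.

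*The output.* If $k=0$, then $\|f(\omega)\|\le4\rho\mu$. At $w=W(\mathbf 1+\omega)$ we therefore have

$$|w_jF_j(w)-\mu|=|(1+\omega_j)f_j(\omega)|<\mu\qquad(1\le j\le p).$$

Thus $F(w)>0$ and $w^\top F(w)\le2p\mu=\epsilon$. By Theorem 3.1(b), $x(w)$ is an $\epsilon$-solution.

If $k>0$, then $\|\omega\|\ge\rho/5$ and $\|g-\theta\omega\|\le\theta\|\omega\|/20$. Hence $g\ne0$ and

$$g^\top\omega\ge\tfrac{19}{21}\|g\|\|\omega\|\ge\|g\|/2500.$$

Since $G$ is monotone on the whole positive orthant and $G(w_c)=0$, we have $g^\top(W^{-1}w_c-\mathbf 1-\omega)\ge0$. For $w\in\mathcal B$ it follows that

$$(g+\delta|g|)^\top W^{-1}w\ \ge\ g^\top W^{-1}w_c\ \ge\ g^\top\mathbf 1+\frac{\|g\|}{2500}\ >\ (g+\delta|g|)^\top\mathbf 1.$$

The last step uses $\delta\sqrt p<1/2500$. This is (5.2), which cannot hold if $w^0\in\mathcal B$. □

### 5.3 Find a starting point

Let $\mathcal C_0$ be the set of vectors in $[1/\beta,\beta]^p$ whose entries are integer powers of $1+\delta$. Then

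$$\mathcal C_0\cap\mathcal B\ne\emptyset,\qquad\ln|\mathcal C_0|=O\big(m(\ell+\log m)\big). \tag{5.5}$$

**Theorem 5.2.** *Suppose (1.2) holds.*

(a) *An $\epsilon$-solution can be found deterministically with $O(m^3\ell(\ell+\log m))$ Newton steps. These use $O(m^4\ell(\ell+\log m))$ linear systems with matrices of the form (3.2) and products with $M$. The only other work is the computation of centerpoints, which does not access $M$ and for which no polynomial time bound is claimed.*

(b) *If $\tilde w>0$ and $\chi\ge2$ with $\tilde w/\chi\le w_c\le\chi\tilde w$ are given, an $\epsilon$-solution can be found with a total number of arithmetic operations, comparisons and square roots that is polynomial in $n$, $\ell$ and $\log\chi$.*

*Proof.* (a) Start with $\mathcal C=\mathcal C_0$. Take a centerpoint $w^0$ of $\mathcal C$, as in Lemma 2.2, and run Algorithm 5.1. If it returns $g$, delete from $\mathcal C$ the points that violate (5.2), and repeat.

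The deleted points are those in a closed halfspace that contains $w^0$. So at least $|\mathcal C|/(p+1)$ points are deleted, and no point of $\mathcal B$ is. By (5.5), an $\epsilon$-solution is returned after at most $1+(p+1)\ln|\mathcal C_0|$ runs.

(b) In the coordinates $w_j/\tilde w_j$, the box $\mathcal B$ lies in the ball of radius $\chi\sqrt p$ about the origin and contains a cube of side $\delta/(2\chi)$. A point outside $[1/\beta,\beta]^p$ is separated from $\mathcal B$ by a coordinate hyperplane. For any other point, Algorithm 5.1 separates it from $\mathcal B$ or solves the problem. The ellipsoid method [7] therefore stops after $O(p^2\log(p\chi))$ iterations. □

**Remark 5.1.** The count in (a) improves on $O(\sqrt m\log\beta)$ only when $\log\beta$ exceeds a polynomial in $m$. It is of interest for large cones, since $n$ products reveal all of $M$.

Part (b) covers, with $\tilde w=\mathbf 1$ and small $\epsilon$, the situation in which every block of $x_*$ and of $Mx_*+q$ has its first entry in $[2/\chi,\chi/2]$. This is the analogue for many cones of the main case treated in [22].

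## 6 Exact feasibility

Let $L$ be the bit length of an instance $(A,b,n_1,\dots,n_m)$ of SOCF, with $A$ written out in full. A *circuit* is a straight-line program that starts from the constant $1$.

A computation with polynomially many rational operations and comparisons can be simulated in polynomial time with a PosSLP oracle [2]. To do so, one stores each number as a quotient of two integers given by circuits.

For $\eta>0$, consider

$$\psi(x)=\tfrac12\|Ax-b\|^2+\tfrac\eta2\|x\|^2,\qquad M=A^\top A+\eta I,\qquad q=-A^\top b. \tag{6.1}$$

If $\eta\le1$, then (1.2) holds with $\kappa=2+1/\eta+\|A\|_F^2+\|b\|^2$. Since $\psi$ is convex with gradient $Mx+q$, every $\epsilon$-solution $\hat x$ satisfies

$$\psi(\hat x)\le\min_{x\in\mathbb K}\psi(x)+\epsilon. \tag{6.2}$$

**Theorem 6.1.** *There is a verifier that takes an instance of SOCF and a binary string of length $O(mL)$, performs a number of rational operations and comparisons polynomial in $L$, and answers "feasible", "infeasible" or "reject". An answer other than "reject" is always correct. For every instance, some string is not rejected. Consequently,*

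$$\mathrm{SOCF}\in\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}.$$

*Proof.* By Lemma 2.3, there is an integer $a=O(L)$, depending only on $L$, such that a feasible instance has a solution of norm at most $R=2^{2^a}$.

For an infeasible instance, consider the set of $(x,v,r_0,\dots,r_a)$ with

$$x\in\mathbb K,\qquad r_0=2,\qquad r_{i+1}=r_i^2,\qquad\|x\|^2\le4r_a^2,\qquad v\|Ax-b\|^2=1.$$

This set is bounded, because $\|Ax-b\|$ has a positive minimum on the compact set $\{x\in\mathbb K:\|x\|\le2R\}$. By Lemma 2.3, there is an integer $a'=O(L)$, depending only on $L$, such that

$$\|Ax-b\|^2\ge\gamma:=2^{-2^{a'}}\qquad\text{for all }x\in\mathbb K\text{ with }\|x\|\le2R.$$

Set $\eta=\gamma/(4R^2)$ and $\epsilon=\eta/2$ in (6.1). These numbers are obtained by repeated squaring, and $\ell=O(L)$. Let $\hat x$ be any $\epsilon$-solution.

- If the instance is feasible, then (6.2) gives $\psi(\hat x)\le\eta R^2/2+\eta/2\le\eta R^2$.
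- If it is infeasible, then $\psi\ge2\eta R^2$ on all of $\mathbb K$. For $\|x\|\le2R$ this comes from the first term of $\psi$, and for $\|x\|>2R$ it comes from the second.

The binary string encodes $p$ integers $k_1,\dots,k_p$, each with $O(\ell+\log m)=O(L)$ bits. The verifier computes $w^0_j=(1+\delta)^{k_j}$ by repeated squaring and rejects unless $w^0\in[1/\beta,\beta]^p$. It then runs Algorithm 5.1 and rejects if a vector $g$ is returned. Otherwise it holds an $\epsilon$-solution $\hat x$, and it answers "feasible" exactly when $\psi(\hat x)\le\eta R^2$.

Theorem 5.1 bounds the number of operations for every string. By Theorem 5.1 and (5.5), the string of a point of $\mathcal C_0\cap\mathcal B$ is not rejected. □

**Corollary 6.1.** *If $\mathrm{PosSLP}\in\mathrm{NP}$, then $\mathrm{SOCF}\in\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* An integer $Z$ is nonpositive exactly when $1-Z$ is positive. So the hypothesis puts PosSLP in $\mathrm{NP}\cap\mathrm{coNP}$, and the oracle answers in Theorem 6.1 can be guessed and verified. □

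**Remark 6.1.** The appearance of PosSLP is natural. Tarasov and Vyalyi [15] reduce the comparison of circuits to semidefinite feasibility. The nonlinear constraints that model their gates have the form $2u\ge v^2$, and these are second order cone constraints.

Our last result answers the question of [10] for strictly feasible second order cone systems.

**Theorem 6.2.** *If an integer system $Ax=b$ has a solution in $\operatorname{int}\mathbb K$, then it has a rational solution in $\operatorname{int}\mathbb K$ that is computed by a circuit over $\{+,-,\times,/\}$ of size polynomial in $L$.*

*Proof.* Let $e\in\mathbb K$ have the block $(1,0)$ in every cone. The system

$$Ax=b,\qquad x-ve\in\mathbb K,\qquad v\ge0,\qquad vv'=1$$

is solvable. By Lemma 2.3, it has a solution of norm at most $R=2^{2^a}$, where $a=O(L)$ and we may assume $R\ge\sqrt m$. Then $v\ge1/R$. Hence $x'=x-e/R$ lies in $\mathbb K$, has norm at most $2R$, and satisfies $Ax'=b'$, where $b'=b-Ae/R$.

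Let $A^+$ be the Moore–Penrose inverse of $A$, whose entries are rationals of polynomial bit size. Use (6.1) with $b'$ in place of $b$, and with

$$\eta=\frac1{20R^4(1+\|A^+\|_F^2)},\qquad\epsilon=\frac\eta2.$$

Run Algorithm 5.1 from a point of $\mathcal C_0\cap\mathcal B$. It returns $\hat x\in\mathbb K$, and (6.2) gives $\|A\hat x-b'\|^2\le5\eta R^2$. So $d=A^+(A\hat x-b')$ has norm at most $1/(2R)$, which implies $e/R-d\in\operatorname{int}\mathbb K$. Since $A\hat x-b'$ lies in the range of $A$, the point $\hat x+e/R-d$ solves $Ax=b$, and it lies in $\operatorname{int}\mathbb K$.

The rational operations of this one run, with the comparisons left out, form the required circuit. □

## 7 Concluding remarks

We have carried the zero-finding approach of [21, 22] from one second order cone to any number of cones, for positive definite matrices. The scalar function $h$ is replaced by a monotone function of $2m$ variables. The regularized curve of this function bends at no more than $2m$ scales, so the number of Newton steps is polynomial in $m$ and $\log\log(\kappa/\epsilon)$. In this sense, all that is hard about the problem, apart from arithmetic, is to learn the leading digits and exponents of $2m$ numbers.

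Several questions remain.

- We do not know how to find these numbers with a total operation count polynomial in $n$ and $\ell$. Such a method would place SOCF in $\mathrm P^{\mathrm{PosSLP}}$.
- Our analysis uses monotonicity throughout, so it does not cover all matrices with the globally uniquely solvable property considered in [22].
- The results are stated in exact arithmetic. The constants have not been optimized, and we report no numerical experiments.
- The argument relies on the block structure (3.2), in which one scalar multiplier governs each cone. It would be interesting to know whether Theorem 6.1 extends to semidefinite cones.
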